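# The Storage Cost of Robust Gaussian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When a probability model is spread over the nodes of a network, a node that fails takes its piece of the prior with it. We ask how much each node must store so that every group of survivors can still compute nearly correct posteriors from its own measurements. The usual junction tree techniques give a bound proportional to the treewidth, which for many sparse models is as large as the model itself. In this paper, we show that for Gaussian models the answer is a different parameter, the fractional Hadwiger number of the Markov graph. We prove upper and lower bounds that match up to polylogarithmic factors on every graph in which each variable appears in polylogarithmically many factors. The lower bound uses variables of logarithmic dimension. The optimal storage can be as small as the square root of the treewidth, and on any connected graph with $m$ edges it is $\tilde O(\sqrt m)$. The proof rests on a new approximate min–max theorem: such a graph either has a large fractional clique minor, or has a junction tree in which every bag marginal has few parameters.

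## 1 Introduction

Sensor networks and robot teams often estimate a spatial field from noisy local measurements, using a Gaussian prior to relate the values at different locations [1, 2]. These systems lose messages and nodes, so a node must usually act after hearing from only part of the network. Paskin and Guestrin [1] showed that sum–product message passing can then be badly wrong, because missing messages carry prior factors as well as evidence. They asked for three guarantees instead.

**Property 1 (Local Correctness).** *A node that has heard from no one knows the posterior of its variables given its own measurements.*

**Property 2 (Global Correctness).** *A node that has heard from everyone knows the posterior given all measurements.*

**Property 3 (Partial Correctness).** *A node that has heard from an arbitrary set of nodes knows the posterior given the measurements of that set.*

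Copying the entire prior to every node gives all three properties. To avoid this cost, Paskin and Guestrin distribute the clique marginals of a junction tree. They obtain Properties 1 and 2, but their partial beliefs may assume conditional independencies that are false, and the resulting error is not bounded. This leaves a basic question: *how much of the model must a node store if its partial beliefs are always to be accurate?*

The treewidth is the natural candidate. The separator argument behind nested dissection [3] and distance labeling [4] gives exact Gaussian partial beliefs with storage proportional to the treewidth, up to logarithmic factors. We know of no better general bound in the literature, apart from copying the model. For a sparse model with long-range edges, the two bounds are about the same. Spectral sparsification can compress a model, or its marginal on one fixed set, when the precision matrix is a graph Laplacian [5, 6]. Our priors are arbitrary Gaussians, and the set of survivors is not known in advance.

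In this paper, we determine the storage needed for Property 3 when a small Kullback–Leibler error is allowed. For models in which each variable appears in few factors, it is the **fractional Hadwiger number** $h(G)$ of the Markov graph [7, 8], up to polylogarithmic factors. The error guarantee holds for all sets of survivors at once and does not degrade with the number of measurements. Properties 1 and 2 hold exactly, up to rounding.

The main step is a structure theorem. The number $h(G)$ is known to lie between the treewidth and, up to logarithms, its square root; this follows from the work of Grohe and Marx [9], who built brambles from multicommodity flows. We identify the kind of decomposition that matches $h(G)$: a junction tree whose bags may be large, provided that their marginals are sparse. To prove this, we run a percolation process on Räcke's congestion tree [10, 11], tuned so that the intersection of two independent copies is critical. The second moment calculation follows Lyons [12]; for intersections of such processes, see Peres [13].

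The inference scheme combines two known devices. Small groups of survivors use coordinated samples from the prior, as in ensemble filtering and sample-based fusion [14, 15] and in resistance embeddings [16]. Large groups recover a sparse marginal from erasure-coded shares [17]. The structure theorem shows that these two devices, applied at every level of the right junction tree, are essentially optimal.

## 2 The distributed storage problem

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. Network node $v\in V$ has an **environment variable** $X_v\in\mathbb R^d$. The prior is a Gaussian $\mathcal N(0,\Sigma)$ with Markov graph $G$: the block $J_{uv}$ of $J=\Sigma^{-1}$ vanishes unless $u=v$ or $uv\in E$. The eigenvalues of $J$ lie in $[1/\kappa,\kappa]$. Nonzero means can be subtracted locally. The graph $G$ is unrelated to the communication topology.

A **factorization** of $G$ is a family of nonempty complete subgraphs, called factors, that covers all edges. We write $\Delta$ for the largest number of factors containing one variable. Factors may have any size. Using the edges as factors makes $\Delta$ the maximum degree, so we may assume $\Delta\le n$.

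Node $v$ observes a **measurement** $M_v=L_vX_v+N_v$, where the $N_v$ are independent nondegenerate Gaussian noises. The matrix $L_v$ may be zero.

**Definition 1.** *A **scheme** with storage $b$ consists of an encoder and a decoder. The encoder maps a prior to a $b$-bit **label** for each node. The decoder receives the identities, labels, measurement models and measurements of a set $S\subseteq V$, and returns a belief $\beta_i$ over $X_i$ for each $i\in S$. The scheme is **$\varepsilon$-partially correct** if*

$$\mathbb E\, D\big(\Pr\{X_i\mid M_S\}\,\big\|\,\beta_i\big)\le\varepsilon^2$$

*for every prior, every choice of measurement models, every $S$, and every $i\in S$. The expectation is over $M_S$.*

If all nodes outside $S$ fail at the start, any distributed algorithm acts as such a decoder. A lower bound for schemes therefore holds however much the survivors communicate.

**Definition 2.** *A **bramble** is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. The **fractional Hadwiger number** $h(G)$ is the largest total weight of a nonnegatively weighted bramble in which the sets containing any one vertex have total weight at most $1$.*

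With weights in $\{0,1\}$, this is the order of the largest complete minor. Throughout, $0<\varepsilon\le1/2$, and $\tilde O$ hides factors polynomial in $d$ and $\log(n\kappa/\varepsilon)$.

**Theorem 1.** *For every graph $G$ and factorization as above:*

1. *There is an $\varepsilon$-partially correct scheme with storage*
$$\tilde O\big(\min\{\Delta\,h(G),\ \sqrt m\}\,/\,\varepsilon\big).$$
*It satisfies Properties 1 and 2 up to rounding. The labels can be computed in randomized polynomial time. The decoder runs in time polynomial in its input and need not know $G$.*
2. *If $d\ge11+\log_2n$, $\kappa\ge(3nd)^9$ and $\varepsilon\le1/12$, every $\varepsilon$-partially correct scheme has storage at least $h(G)/33$, even if the decoder knows $G$.*

In the range of part 2, with $\Delta$, $d$, $\log\kappa$ and $1/\varepsilon$ polylogarithmic in $n$, the optimal storage is thus $h(G)$ up to polylogarithmic factors. This holds for each individual graph.

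**Example 1.** *Consider three families of bounded degree. The last is a chain of expanders, each with $r^2$ vertices, in which consecutive expanders are joined by $r$ edges.*

| Markov graph | Treewidth | Storage for constant $\varepsilon$ |
|---|---|---|
| three-dimensional mesh | $\Theta(n^{2/3})$ | $\tilde O(\sqrt n)$ |
| expander | $\Theta(n)$ | $\tilde O(\sqrt n)$ |
| chain of expanders | $\Theta(r^2)$ | $\tilde O(r)$ |

*For a long chain, the storage is far below both the treewidth and $\sqrt m$.* □

## 3 Junction trees with sparse marginals

A junction tree for $G$ is a tree of vertex sets, called **bags**, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The intersection of two adjacent bags is a **separator**. Treewidth charges a bag for its number of variables. We charge it for the number of parameters in its marginal.

**Definition 3.** *The **torso** of a bag is the subgraph of $G$ that it induces, with each of its separators made complete. The size of a torso is its number of vertices plus its number of edges. The **torso width** of a junction tree is the square root of its largest torso size, and $\tau(G)$ is the minimum torso width over all junction trees.*

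Clearly $\sqrt{\mathrm{tw}(G)+1}\le\tau(G)\le\mathrm{tw}(G)+1$. The tree with a single bag gives $\tau(G)\le\sqrt{n+m}$. For the chain in Example 1, take one bag for each expander together with its neighbors in the next one; this gives $\tau=O(r)$.

**Theorem 2.** *For every graph and factorization,*

$$h(G)/\sqrt2\ \le\ \tau(G)\ \le\ O(\Delta\log^5n)\cdot h(G).$$

*A junction tree that meets the upper bound can be found in polynomial time.*

The first inequality extends the edge count of Fox [7]. Given a weighted bramble and a junction tree, the bags meeting any one member form a subtree. These subtrees intersect pairwise, so some bag meets every member. If two members touch at a vertex outside this bag, or through an edge with an end outside it, then both meet the same separator of the bag. Hence any two members contain vertices that are equal or adjacent in the torso. Let $\ell(v)\le1$ be the weight of the members containing $v$. The squared total weight is at most $\sum\ell(u)\ell(v)$, summed over ordered pairs that are equal or adjacent in the torso. This is at most twice the torso size.

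The rest of this section proves the second inequality.

### 3.1 Building the junction tree

Let $F$ be the factor graph, the bipartite graph joining each variable to the factors that contain it. It is connected and has $\nu\le n+\Delta n$ vertices. We use the following theorem of Räcke [10], in the polynomial-time form of Harrelson, Hildrum and Rao [11].

**Congestion tree theorem.** *One can compute a rooted tree whose leaves are the vertices of $F$, with the following property. Identify each tree node with its set of leaves, called a **cluster**, and let $c(Y)$ count the edges of $F$ leaving cluster $Y$. Suppose that nonnegative demands between pairs of vertices have total at most $\beta\,c(Y)$ across every cluster $Y$. Then they can be routed as a fractional multicommodity flow in $F$ with load at most $\alpha\beta$ on every edge, where $1\le\alpha=O(\log^3\nu)$.*

We may assume that every internal cluster has at least two children. For an internal cluster $C$, define

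$$\Phi(C)=\min_{\mathcal P}\sum_{Y\in\mathcal P}c(Y)^2,$$

where $\mathcal P$ ranges over partitions of $C$ into clusters strictly below $C$. To compute it, put $\varphi(Y)=c(Y)^2$ at leaves and $\varphi(Y)=\min\{c(Y)^2,\Phi(Y)\}$ at other nonroot clusters. Then $\Phi(C)$ is the sum of $\varphi$ over the children of $C$.

**Proposition 1.** *One can find in polynomial time a junction tree whose torsos all have size at most $2\max_C\Phi(C)$.*

*Proof.* Build a new tree from the root down, giving each internal cluster that we reach the members of its optimal partition as children. The leaves are again the vertices of $F$. For each variable $v$, take the smallest subtree that contains the leaf $v$ and the leaves of its factors, and put $v$ in every bag of this subtree. The bag at a factor's leaf contains the whole factor, so this is a junction tree.

If $v$ lies in the separator just above $Y$, then some edge of $F$ at $v$ leaves $Y$. That separator therefore has at most $c(Y)$ vertices, and the complete graph on it has size at most $c(Y)^2$.

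Every vertex of a bag lies in one of its separators. If both ends of an edge of $G$ lie in an internal bag, they both lie in the separator leading toward a factor that contains the edge. A leaf bag equals its separator. Each torso is thus the union of the complete graphs on its separators. The separators below an internal cluster $C$ contribute at most $\Phi(C)$. The separator above any cluster contributes at most $\Phi$ of its new parent. □

### 3.2 Building the bramble

**Proposition 2.** *Every internal cluster $C$ satisfies $\sqrt{\Phi(C)}\le O(\alpha\Delta\log^2n)\cdot h(G)$.*

We will construct a random connected set that rarely contains any given variable, although two independent copies of it almost always touch.

*Proof.* Write $\Phi=\Phi(C)$. Set $f(C)=\Phi$ and, working downward in the congestion tree, divide $f(Y)$ among the children of $Y$ in proportion to $\varphi$. By induction,

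$$0<f(Y)\le\varphi(Y)\le c(Y)^2$$

for every $Y$ strictly below $C$.

*Percolation.* Independently for each such $Y$, keep the tree edge from $Y$ to its parent $Y'$ with probability $\sqrt{f(Y)/f(Y')}$. Let $R$ be the set of leaves that remain connected to $C$. Then

$$\Pr\{R\cap Y\ne\emptyset\}\le\sqrt{f(Y)/\Phi}\le c(Y)/\sqrt\Phi.\tag{1}$$

Let $R'$ be an independent copy of $R$. The set $R\cap R'$ arises from the same process with retention probabilities $f(Y)/f(Y')$. Writing $u\wedge v$ for the smallest cluster containing $u$ and $v$, we obtain

$$\mathbb E|R\cap R'|=\sum_{u\in C}\frac{f(u)}\Phi=1,\qquad
\mathbb E|R\cap R'|^2=\sum_{u\in C}\frac{f(u)}\Phi\sum_{v\in C}\frac{f(v)}{f(u\wedge v)}.$$

If $\{u\}=Y_0\subset Y_1\subset\dots\subset Y_j=C$ is the path from $u$ to $C$, the inner sum equals

$$1+\sum_{i=1}^j\frac{f(Y_i)-f(Y_{i-1})}{f(Y_i)}\le1+\ln\frac\Phi{f(u)}.$$

The distribution $f(u)/\Phi$ has entropy at most $\ln\nu$, so the second moment is at most $\lambda=1+\ln\nu$. By Cauchy–Schwarz, $\Pr\{R\cap R'\ne\emptyset\}\ge1/\lambda$.

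Put $K=20n^2$ and $t=\lceil2\lambda\ln K\rceil=O(\log^2n)$. Let $Q$ be the union of $t$ independent copies of $R$. Two independent copies of $Q$ are disjoint with probability at most $e^{-t/\lambda}\le K^{-2}$.

*Routing.* Order the leaves so that every cluster is an interval. Define the demand between $u$ and $v$ as the probability that they are consecutive elements of $Q$. A cluster $Y$ separates at most two consecutive pairs. It separates none unless it is strictly below $C$ and meets $Q$. By (1), the demand across $Y$ is at most $2t\,c(Y)/\sqrt\Phi$. The congestion tree theorem routes these demands with edge loads at most $2t\alpha/\sqrt\Phi$.

Now sample $Q$, and join each consecutive pair by a path drawn from that pair's normalized flow. For each factor in $Q$, also add one incident edge chosen uniformly at random. If $Q\ne\emptyset$, the result is a connected subgraph of $F$ containing $Q$, in which every factor has a neighboring variable. Let $B$ be its set of variables.

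Factors are complete in $G$, so $B$ is connected in $G$. If two copies of $Q$ share a variable or a factor, the corresponding sets $B$ intersect or are adjacent.

A given edge of $F$ lies on a routing path with probability at most $2t\alpha/\sqrt\Phi$. By (1), it is added for a factor with probability at most $t/\sqrt\Phi$, and a given variable lies in $Q$ with probability at most $t\Delta/\sqrt\Phi$. Each variable has at most $\Delta$ incident edges, so

$$\Pr\{v\in B\}\le p:=4t\alpha\Delta/\sqrt\Phi\qquad\text{for all }v\in V.$$

Since $B$ is nonempty with probability at least $1/2$, we also have $p\ge1/(2n)$.

*Sampling.* Draw $K$ independent copies of $B$. With probability at least $1/2$, their sets $Q$ intersect pairwise, and so the copies form a bramble. By the Chernoff bound, some variable lies in more than $2Kp$ copies with probability at most $ne^{-Kp/3}\le ne^{-10n/3}<1/2$. Some outcome is therefore a bramble with no such variable. Giving each copy weight $1/(2Kp)$ shows that $h(G)\ge1/(2p)$, that is, $\sqrt\Phi\le8t\alpha\Delta\,h(G)$. □

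Propositions 1 and 2 complete the proof of Theorem 2.

## 4 Robust Gaussian inference

We now turn a junction tree of torso width $\tau$ into a scheme with storage $\tilde O(\tau/\varepsilon)$. The decoder will reconstruct the prior covariance $\Sigma_S$ of the nodes it has heard from, and then apply Bayes' rule. We write $\hat\Gamma\approx_\delta\Gamma$ when $(1-\delta)\Gamma\preceq\hat\Gamma\preceq(1+\delta)\Gamma$. Storage is counted in **words** of $O(\log(nd\kappa/\varepsilon))$ bits. We first analyze unrounded numbers, and account for rounding in §4.3.

### 4.1 A simple but suboptimal scheme

Suppose that a covariance over a set $U$ of nodes has the form $\Gamma=HP^{-1}H^\top$. Here $P$ is positive definite with $p$ nonzero $d\times d$ blocks, and node $v$ stores its block row $H_v$.

**Proposition 3.** *Let $1\le s\le|U|$ and $0<\delta\le1/2$. By storing*

$$O\big(\lceil pd^2/s\rceil+(s-1)\,d\,(d+\log n)/\delta^2\big)$$

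*further words at each node, we can ensure that every $A\subseteq U$ can compute some $\hat\Gamma_A\approx_\delta\Gamma_A$, with equality when $|A|\ge s$. The randomized construction fails with probability at most $n^{-3}$.*

*Proof.* Each node stores a share and a row of an ensemble.

For the **shares**, list the nonzero blocks of $P$ and their positions as $O(pd^2)$ words. Regard the words as elements of a finite field with at least $n$ elements. Use each group of $s$ words as the coefficients of a polynomial of degree less than $s$. Node $v$ stores the values of these polynomials at its identifier. Any $s$ nodes recover $P$ by interpolation, and hence $\Gamma_A=H_AP^{-1}H_A^\top$.

The **ensemble** is needed only if $s\ge2$. Let $\Xi$ have $k$ independent $\mathcal N(0,P^{-1})$ columns. Node $v$ stores $Z_v=H_v\Xi/\sqrt k$, and a set $A$ with $|A|<s$ computes $\hat\Gamma_A=Z_AZ_A^\top$.

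After whitening on the range of $\Gamma_A$, the matrix $\sqrt k\,Z_A$ is a standard Gaussian $\rho\times k$ matrix with $\rho\le(s-1)d$. Its singular values lie within $\sqrt\rho+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ [18, Theorem II.13]. There are at most $n^{s-1}$ nonempty sets $A$ to consider. Take $t^2=2(s+2)\ln n+2$ and $k=\lceil9(\sqrt{(s-1)d}+t)^2/\delta^2\rceil$. Except with probability $n^{-3}$, all the normalized singular values then lie in $[1-\delta/3,1+\delta/3]$, and their squares lie in $[1-\delta,1+\delta]$. □

Taking $H=I$, $P=J$ and $s$ near $\delta\sqrt m$ already gives storage $\tilde O(\sqrt m/\delta)$. This is wasteful on a graph such as the chain of expanders, because every share encodes the entire model. We therefore apply Proposition 3 to smaller pieces.

### 4.2 Additive reparameterization of the prior

We define connected vertex sets called **regions**, starting with $V$. Given a region $U$, choose a bag $B$ such that every component of $G-B$ contains at most $|U|/2$ vertices of $U$. Every junction tree has such a bag. The **core** of $U$ is $W=U\cap B$, and the components of $G[U\setminus W]$ become new regions.

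The cores are nonempty and disjoint, so there are at most $n$ regions. Each node belongs to at most $1+\log_2n$ of them.

**Proposition 4.** *We have $\Sigma=\sum_U\Gamma^U$, where $\Gamma^U=H^U(P^U)^{-1}(H^U)^\top$ is supported on $U\times U$. The matrix $P^U$ has at most $\min\{2\tau^2,|U|^2\}$ nonzero blocks, and its eigenvalues lie in $[1/\kappa,\kappa]$. Each block row of $H^U$ has at most $\sqrt2\,\tau$ nonzero blocks, and $\|H^U\|\le1+\kappa^2$.*

*Proof.* Let $D=U\setminus W$, and put

$$P^U=J_{WW}-J_{WD}J_{DD}^{-1}J_{DW},\qquad H^U=\begin{bmatrix}I\\-J_{DD}^{-1}J_{DW}\end{bmatrix}.$$

Block inversion gives $J_{UU}^{-1}=\Gamma^U+J_{DD}^{-1}$, where the last matrix is padded with zeros. The matrix $J_{DD}$ is block diagonal over the new regions, so recursion from $U=V$ gives the sum.

The neighbors in $B$ of any one component of $G-B$ lie in a single separator of $B$. Hence the off-diagonal blocks of $P^U$ are confined to edges of the torso. Likewise, each block row of $H^U$ is confined to one vertex or one separator. A separator with $r$ vertices has $r(r+1)/2\le\tau^2$, so $r\le\sqrt2\,\tau$.

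Finally, $(P^U)^{-1}$ is a principal submatrix of $J_{UU}^{-1}$, and both $\|J_{DD}^{-1}\|$ and $\|J_{DW}\|$ are at most $\kappa$. □

### 4.3 Distribution of the model

Set $\delta=\varepsilon/(4\sqrt d)$. Apply Proposition 3 to each $\Gamma^U$, with accuracy $\delta/2$ and threshold

$$s_U=\min\{|U|,\lceil\delta\tau\rceil\}.$$

The label of $v$ has one **entry** for each region $U\ni v$. The entry contains the region's name and threshold, the row $H^U_v$, the share, and the ensemble row. The label also contains $\Sigma_{vv}$, which is used when $S=\{v\}$.

**Proposition 5.** *The labels have $O(\tau\,d\,(d+\log n)\log n/\delta)$ words. With probability at least $1-n^{-2}$, the labels of every set $S$ determine a matrix $\hat\Sigma_S\approx_\delta\Sigma_S$. When $|S|=1$ or $S=V$, the only error is from rounding.*

*Proof.* If $s_U=\lceil\delta\tau\rceil$, the share has $O(\tau d^2/\delta)$ words. Otherwise $s_U=|U|\le\delta\tau$, and the share has $O(|U|d^2)$ words. The ensemble row has $O(\tau d(d+\log n)/\delta)$ words because $s_U-1\le\delta\tau$. The row $H^U_v$ has $O(\tau d^2)$ words. Summing over the regions containing $v$ gives the label size.

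The decoder groups the entries by region, computes each $\hat\Gamma^U_{S\cap U}$, and adds these matrices after padding with zeros. Semidefinite inequalities can be summed, so the result is within $\approx_{\delta/2}$ of $\Sigma_S$. When $S=V$, every region reaches its threshold.

It remains to round. All stored matrices have polynomial dimensions and polynomially bounded norms; for the ensemble, $\|Z_v\|^2\le2\|\Gamma^U\|\le2\kappa$. The decoder takes sums and products of at most three matrices, and inverts only the matrices $P^U\succeq I/\kappa$. Round all numbers to multiples of a small $\gamma$ before forming the shares. This changes $\hat\Sigma_S$ by at most $\gamma\cdot\mathrm{poly}(n,d,\kappa,1/\varepsilon)$ in operator norm. Since $\Sigma_S\succeq I/\kappa$, words of the stated length make the relative error smaller than any fixed inverse polynomial, and in particular smaller than $\delta/2$. □

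We fix a successful outcome of the random construction. The guarantee then holds even if the failures are chosen by an adversary who has seen the labels.

### 4.4 Partial beliefs

The belief $\beta_i$ is the posterior of $X_i$ given $M_S$ under the prior $\mathcal N(0,\hat\Sigma_S)$. When $S$ is large, this prior may be far from the true one in divergence. The error in each node's belief nevertheless stays small.

**Proposition 6.** *If $\hat\Sigma_S\approx_\delta\Sigma_S$ with $\delta\le1/4$, then $\mathbb E\,D(\Pr\{X_i\mid M_S\}\,\|\,\beta_i)\le2d\delta^2$.*

*Proof.* The relation $\approx_\delta$ is preserved by linear maps and by adding a common noise covariance. It therefore holds between the two covariances of $(X_i,M_S)$.

Replace $X_i$ by its whitened residual given $M_S$, and whiten $M_S$, both under the true model. This does not change the conditional divergences. The true covariance becomes $I$, and the decoded covariance becomes a matrix $\begin{bmatrix}A&B\\B^\top&C\end{bmatrix}$ within $\delta$ of $I$ in operator norm.

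The true posterior is now $\mathcal N(0,I)$. The belief has mean $BC^{-1}M_S$, where $\|BC^{-1}\|\le\delta/(1-\delta)$. Its covariance is a Schur complement, so its eigenvalues $\lambda_j$ lie in $[1-\delta,1+\delta]$. Using $1/\lambda-1+\ln\lambda\le(\lambda-1)^2/\lambda$, the expected divergence is at most

$$\frac12\sum_{j=1}^d\Big(\frac1{\lambda_j}-1+\ln\lambda_j\Big)+\frac{\|BC^{-1}\|_F^2}{2(1-\delta)}
\le\frac{d\delta^2}2\Big(\frac1{1-\delta}+\frac1{(1-\delta)^3}\Big)\le2d\delta^2.\qquad\square$$

Part 1 of Theorem 1 follows from Propositions 5 and 6, applied to the better of the single-bag junction tree and the junction tree of Theorem 2.

With more storage, we can also drop the assumption of linear Gaussian measurements.

**Proposition 7.** *On any graph, $\tilde O((m/\varepsilon)^{2/3})$ bits per node let every set $S$ determine the joint posterior of $X_S$ with expected divergence at most $\varepsilon^2$, for an arbitrary measurement model $\Pr\{M_S\mid X_S\}$.*

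*Proof.* Use Proposition 3 with $H=I$, $P=J$, $s=\lceil(m\varepsilon^2)^{1/3}\rceil$ and accuracy $\varepsilon/(2\sqrt{sd})$. Round with relative error at most $\varepsilon/(2\sqrt{nd})$. The storage is as claimed, and every nonempty $S$ obtains $\hat\Sigma_S\approx_{\delta'}\Sigma_S$ with $\delta'=\varepsilon/\sqrt{|S|d}$. The divergence between the two priors is at most $|S|d\,\delta'^2=\varepsilon^2$. By the chain rule, this also bounds the expected divergence between the posteriors. □

### 4.5 Message passing

The simplest implementation forwards records, each holding one node's label, measurement model and measurement. Messages are combined by set union, so loops, duplicates and topology changes do no harm.

When the live nodes have a valid spanning tree, messages can also be summarized. Call a region **open** on a tree edge if it contains live nodes on both sides. The junction tree formation algorithm of [1] finds the open regions when it is run with region names in place of variables.

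**Proposition 8.** *On a fixed spanning tree, the beliefs of §4.4 can be computed by asynchronous message passing, whichever messages have arrived. If $z$ vertices meet every path of $G$ between the two sides of a tree edge, each message on that edge has $\tilde O(z^2\tau^4)$ real numbers, however many measurements it incorporates.*

*Proof.* In the decoded model, $X_v=\sum_{U\ni v}\eta^U_v$, where the vectors $\eta^U$ are independent Gaussians with covariances $\hat\Gamma^U_{S\cap U}$. Consider a message that incorporates the nodes $A$. It treats each open region in one of two ways.

- If $|A\cap U|<s_U$, it carries the entries of $A\cap U$ and retains the variables $\eta^U_v$ for $v\in A\cap U$.
- Otherwise, it carries $P^U$ and retains a core variable $\xi^U\sim\mathcal N(0,(P^U)^{-1})$, with $\eta^U_v=H^U_v\xi^U$.

The message also carries the likelihood of $M_A$ given the retained variables, which is the exponential of a quadratic.

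To send a message, a node multiplies its own likelihood by those received from its other neighbors, and pools the entries. It substitutes $\eta^U_v=H^U_v\xi^U$ in every region that has reached its threshold. It then integrates out, against their decoded priors, the regions that are not open on the outgoing edge. No live node across that edge belongs to such a region, so its decoded prior cannot change downstream. The computation is therefore exact variable elimination in the decoded model. A belief is formed in the same way, keeping only $X_i$.

Regions are connected, so each open region contains one of the $z$ vertices. There are thus at most $z(1+\log_2n)$ open regions. Each contributes $\tilde O(\tau^2)$ stored numbers and $\tilde O(\tau^2)$ retained coordinates. □

## 5 The lower bound

Let $G^{(d)}$ be the graph on the $N=nd$ scalar coordinates, in which two coordinates are adjacent if their nodes are equal or adjacent in $G$. We first round a bramble to a minor of $G^{(d)}$; the connection between brambles and minors of such blow-ups appears in [7]. We then hide many bits in the posteriors of a few nodes and count labels, as in [4].

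**Proposition 9.** *If $d\ge11+\log_2n$, then $G^{(d)}$ has a complete minor of order $\lceil h(G)\rceil$.*

*Proof.* Sample $\lceil h(G)\rceil$ members of an optimal bramble independently, in proportion to their weights. Each vertex lies in at most $2$ samples in expectation. It therefore lies in $d$ or more with probability at most $2^d/d!\le2^{-d}<1/n$. Choose an outcome in which this happens to no vertex, and give the samples containing each vertex distinct coordinates of that vertex. The resulting sets are disjoint, connected and pairwise adjacent. □

**Proposition 10.** *Let $d\ge1$, $\kappa\ge(3N)^9$ and $\varepsilon\le1/12$. If $G^{(d)}$ has a complete minor of order $2k$, every $\varepsilon$-partially correct scheme has storage $b\ge k/11$.*

*Proof.* We define a family of target models, realize them on $G$, and show that few of them can share labels.

*The target models.* For $R\in\{\pm1\}^{k\times k}$, let $y=(y',y'')$, where $y'\sim\mathcal N(0,I_k)$ and $y''\mid y'\sim\mathcal N(Ry'/\sqrt k,I_k)$. Let $K$ be the precision matrix of $y$. A singular value decomposition of $R$ splits $K$ into $2\times2$ blocks with determinant $1$ and trace at most $k+2\le2N$. The eigenvalues of $K$ therefore lie in $[1/(2N),2N]$.

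The measurement is $M=y'+\mathcal N(0,I_k)$. For every $R$, we have $M\sim\mathcal N(0,2I_k)$ and

$$y''_j\mid M\ \sim\ \mathcal N\big(R_jM/(2\sqrt k),\ 3/2\big),\tag{2}$$

where $R_j$ is row $j$ of $R$.

*Realizing them on $G$.* Choose a terminal and a spanning tree in each of the $2k$ branch sets of the minor. Form a symmetric matrix $J_0$ by placing $K_{ii}$ at terminal $i$, and $K_{ij}$ on one edge between branch sets $i$ and $j$. Then $\|J_0\|\le\|K\|_F\le2N^{3/2}$. Let $\mathcal E(x)$ be the sum of $(x_a-x_{a'})^2$ over the tree edges, plus the sum of $x_a^2$ over coordinates outside the branch sets. Define

$$x^\top Jx=x^\top J_0x+803N^8\,\mathcal E(x).$$

Write $x=Ty+z$. Here $y$ holds the terminal values, $T$ copies each of them over its branch set, and $z$ vanishes at the terminals. We have

$$T^\top J_0T=K,\qquad\|T\|\le\sqrt N,\qquad\mathcal E(x)=\mathcal E(z)\ge\|z\|^2/N^2.$$

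With $\eta=1/(100N)$, the cross term satisfies

$$2|z^\top J_0Ty|\le4N^2\|y\|\|z\|\le\eta\,y^\top Ky+800N^6\|z\|^2.$$

It follows that $x^\top Jx\ge(1-\eta)\,y^\top Ky+\|z\|^2$, while $x^\top Jx=y^\top Ky$ when $z=0$.

Since $\|x\|^2\le4N^2y^\top Ky+2\|z\|^2$ and $\mathcal E(x)\le2N\|x\|^2$, the eigenvalues of $J$ lie in $[1/(5N^2),(3N)^9]$. Thus $J$ is an admissible prior. Its marginal precision on the terminals, obtained by minimizing over $z$, lies between $(1-\eta)K$ and $K$. The divergence from the target law of $y$ to this marginal is at most $N\eta^2$. By Pinsker's inequality, their total variation distance is at most $1/100$.

*Counting.* Let $S$ be the set of at most $2k$ nodes that hold terminals, and let them observe $M$. Suppose that $R$ and $R'$ produce the same labels on $S$. Then they produce the same belief about $y''_j$, as a function of $M$.

Consider the law of $(M,y''_j)$ in which $M\sim\mathcal N(0,2I_k)$ and $y''_j$ is drawn from this belief. By partial correctness, Pinsker's inequality and the previous step, it is within $\varepsilon/\sqrt2+2/100$ of each of the two target laws in total variation. The target laws of $(M,y''_j)$ are therefore within $\sqrt2\,\varepsilon+0.04<0.16$ of each other, for every $j$.

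Suppose that $R$ and $R'$ differ in at least $k^2/4$ entries. Then some row $j$ differs in at least $k/4$ entries, and the difference between the two means in (2) is a centered Gaussian of variance at least $1/2$. With $g,g'$ independent standard normals, the total variation distance between the target laws is at least

$$\Pr\big\{|g|\le|g'|/\sqrt{12}\big\}=\frac2\pi\arctan\frac1{\sqrt{12}}>0.17.$$

This is a contradiction.

The matrices that share any one labeling of $S$ thus lie in a Hamming ball of radius $k^2/4$, which has at most $2^{0.812k^2}$ elements. There are $2^{k^2}$ matrices and at most $2^{2kb}$ labelings. Hence $2kb\ge0.188k^2$, and $b\ge k/11$. □

Since $h(G)\ge2$, Proposition 9 lets us take $k=\lfloor\lceil h(G)\rceil/2\rfloor\ge h(G)/3$. This proves part 2 of Theorem 1. The proof uses a single measurement model, so the bound holds even if the encoder knows that model in advance.

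For scalar variables, Proposition 10 gives a lower bound proportional to the ordinary Hadwiger number. The complete graph $K_r$ is a minor of a graph with maximum degree three and $O(r^2)$ edges. The bound $\tilde O(\sqrt m)$ is therefore optimal in the worst case even for scalar models of bounded degree.

## 6 Conclusions

Accurate partial beliefs do not require every node to hold the whole model, or even an amount proportional to its treewidth. For Gaussian models whose variables appear in few factors, the fractional Hadwiger number governs the cost in both directions. A large fractional clique minor lets a few survivors depend on many parameters. When there is no such minor, the graph has a junction tree with sparse marginals, and samples and erasure codes suffice to distribute them.

Three questions remain open. The matching lower bound uses variables of logarithmic dimension, and we do not know whether it holds for scalar variables on every graph. We do not know whether the factor $\Delta$ can be removed from Theorem 1. Finally, our storage grows as $1/\varepsilon$, so the results do not say whether exact partial beliefs can be obtained with storage below the treewidth.
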